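# Bootstrapped Disagreement Monitors Keep Their Level for Every Hypothesis Class

Claude

*Autonomous unpublished manuscript*

## Abstract

A deployment monitor is useful only if it stays silent when nothing has changed. The D3M monitor of Nguyen et al. sets its alarm threshold by resampling batches of size $m$, with replacement, from $N$ held-out points and recording the maximum disagreement on each. Existing theory justifies this when $N\gg m^2$ or when the hypothesis class has low complexity. We show that neither condition is needed. For every class and every distribution, the false positive rate at nominal level $\alpha$ is at most $\alpha+O(\sqrt{m/N})$, up to Monte Carlo error, and this order is optimal. The proof rests on a tail form of Hoeffding's comparison theorem: on any finite population, tail probabilities of a maximum of counts are at most $(N-1)/(N-m)$ times as large without replacement as with replacement. The phenomenon is specific to counts. With $[0,1]$-valued disagreement scores, the level can be exceeded by a constant factor even though $N/m\to\infty$.

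## 1 Introduction

Labels are often unavailable after a model is deployed, so its failures must be inferred from inputs alone. Disagreement-Driven Deterioration Monitoring (D3M) [1] does this by measuring how strongly a well-performing alternative model can disagree with the deployed one on an incoming batch. It raises an alarm when this maximum exceeds a high quantile of reference values computed before deployment.

The analysis in [1] draws the reference batches from the training distribution itself. The implementation resamples them, with replacement, from a finite held-out set. The difference deserves attention, because a maximum over a rich class is sensitive to repeated points, and deployment batches need not contain any. Indeed, Nguyen et al. report that the reference values can overfit the held-out set, and they retain only runs whose false positive rate (FPR) meets its target.

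A guarantee for this step should meet three requirements. It should allow an arbitrary hypothesis class, since the classes of interest are neural networks and the batches are small. It should allow $N\ll m^2$, where almost every resampled batch has repeats. Finally, it should recover the nominal level without inflating the threshold. To our knowledge, no existing result meets all three (Table 1). Our contributions are the following.

**A tail comparison.** For any maximum of counts, sampling with replacement lowers each tail probability by at most the finite population correction $(N-m)/(N-1)$ (Theorem 3.1).

**Calibration for every class.** The bootstrapped monitor keeps its level as soon as $N\gg m$, with an explicit finite-sample bound (Theorem 3.2). This holds even when the bootstrap distribution is far from the true one. A separate argument covers the per-input label sampling used in practice (Theorem 3.3).

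**Matching limits.** The requirement $N\gg m$ and the rate $\sqrt{m/N}$ cannot be improved (Proposition 3.5), and the guarantee is false for soft disagreement scores (Theorem 3.6).

**Table 1.** Guarantees for resampling with replacement. *Nominal level*: the unmodified quantile has asymptotic FPR at most $\alpha$.

| | Arbitrary class | Allows $N\ll m^2$ | Nominal level |
|---|:-:|:-:|:-:|
| Coupling with subsampling [6, 7] | ✓ | ✗ | ✓ |
| Gaussian approximation [8, 9] | ✗ | ✓ | ✓ |
| Convex comparison [13] | ✓ | ✓ | ✗ |
| **This paper** | ✓ | ✓ | ✓ |

## 2 Background and Algorithm

### 2.1 Problem setup

Let $f$ be the base classifier and $\mathcal H_p$ a nonempty class of alternative classifiers, both fixed by training. In [1], $\mathcal H_p$ consists of the models with low error on the training distribution. Here it is arbitrary, as is the number of labels. The maximum disagreement count of a batch is

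$$Z(x_1,\dots,x_m)=\max_{h\in\mathcal H_p}\sum_{i=1}^m \mathbf 1\{h(x_i)\ne f(x_i)\}.$$

We assume only that $Z$ is measurable. The class may also be random, provided it is drawn afresh for each batch and independently of it. For example, it may consist of $K$ draws of weights from a posterior.

Let $P$ be the in-distribution law of the inputs. For a batch of $m$ independent draws from $P$, put

$$p(t)=\Pr[Z>t],\qquad q(a)=\min\{t\in\mathbb Z_{\ge0}: p(t)\le a\}.$$

Thus $q(\alpha)$ is the ideal threshold at level $\alpha$.

> *How much held-out data does the bootstrap need in order to stand in for $q(\alpha)$, and does the answer depend on $\mathcal H_p$?*

### 2.2 Overview of the monitor

**1. (Calibrate)** The held-out set is $V=(X_1,\dots,X_N)\sim P^N$, with $N>m$. In each of $T$ independent rounds, draw $m$ points from $V$ with replacement and compute $Z$. Let $\hat p(t)$ be the fraction of rounds with $Z>t$, and set
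$$\hat q=\min\{t\in\mathbb Z_{\ge0}:\hat p(t)\le\alpha\}.$$
We write $T=\infty$ when $\hat p(t)$ is the exact resampling probability.

**2. (Deploy)** Raise an alarm if the incoming batch has $Z>\hat q$. The inequality is strict, as in Algorithm 2 of [1].

The FPR of a calibrated monitor is the random variable $p(\hat q)$. It is at most $a$ exactly when $\hat q\ge q(a)$.

The practical version of D3M uses **per-input sampling**. Each position $i$ receives $K$ independent random labels, each differing from $f(x_i)$ with a probability $s(x_i)$ determined by the posterior and the temperature. Labels are independent across positions, including positions that hold the same input. Then $Z$ is the largest of the $K$ disagreement counts.

### 2.3 Algorithmic insights

**The bootstrap need not be accurate.** When $N\ll m^2$, the resampled and true laws of $Z$ can be asymptotically disjoint (Proposition 3.5). We can therefore only hope to show that the error is in the safe direction.

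**Repeats are rarely less effective than fresh points.** Suppose a partial batch is one disagreement short of an alarm. The next point raises the alarm if it falls in the union of the disagreement regions of all current maximizers. A repeat is less effective than a fresh point only when the batch underrepresents this union. We show that such a deficit forces a comparable probability of the alarm being raised at smaller batch sizes. A growing batch crosses its threshold only once, which bounds the expected deficit without any reference to the class.

## 3 Provable Guarantees

### 3.1 Sampling with and without replacement

A **quota system** on $[N]$ is a collection of pairs $(A,b)$ with $A\subseteq[N]$ and $b\in\mathbb Z$. A sequence **triggers** the system if, for some pair, at least $b$ of its entries lie in $A$. Repeated entries count with multiplicity.

**Theorem 3.1 (Tail comparison).** *Let $N\ge2$ and $1\le m\le N$. Let $I_1,\dots,I_m$ be drawn uniformly from $[N]$ without replacement, and $J_1,\dots,J_m$ with replacement. For every quota system,*
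$$\Pr[(J_1,\dots,J_m)\text{ triggers}]\ \ge\ \frac{N-m}{N-1}\,\Pr[(I_1,\dots,I_m)\text{ triggers}].$$

**Practical insights.** The theorem holds on every held-out set and arbitrarily far into the tail. Each hypothesis may have its own quota, so it also covers maxima penalized by training error. The clinical study in [1] uses $m=200$ and a validation split of $17{,}208$ patients. At these sizes about $69\%$ of resampled batches contain a repeat, so the usual coupling gives no useful bound. Theorem 3.1 says that repeats lower the tail probabilities of a maximum of counts by less than $1.2\%$ of their value.

### 3.2 The calibrated monitor

Fix $\beta\in(0,1)$ and write
$$B=\lfloor N/m\rfloor,\qquad \rho=\sqrt{\ln(2/\beta)}\,\big(B^{-1/2}+T^{-1/2}\big),\qquad \mu=\frac{m(m-1)}{2N}.$$

**Theorem 3.2 (Every class).** *For every $P$, $f$ and $\mathcal H_p$, the following hold.*

*(a) With probability at least $1-\beta$, the FPR satisfies*
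$$p(\hat q)\ \le\ \alpha_+:=\frac{N-1}{N-m}\,(\sqrt\alpha+\rho)^2 .$$

*(b) Suppose $\rho\le\sqrt\alpha$. Let $r\ge0$ be an integer such that $\alpha_-:=(\sqrt\alpha-\rho)^2-\mu^{r+1}/(r+1)!$ is nonnegative. With probability at least $1-\beta$, we have $\hat q\le q(\alpha_-)+r$.*

**Practical insights.** For $\varepsilon\in(0,1]$, an FPR of at most $(1+\varepsilon)\alpha$ is guaranteed once $N/m$ and $T$ are of order $\ln(2/\beta)/(\varepsilon^2\alpha)$. No VC dimension appears.

Both parts compare thresholds, so they apply under every deployment distribution. The bootstrapped monitor alarms no more often than the ideal one at level $\alpha_+$. It alarms at least as often as the ideal one at level $\alpha_-$ with its threshold raised by $r$. For $r\ge2e\mu$, the correction in $\alpha_-$ is at most $2^{-r-1}$. The slack in the disagreement *rate* is thus of order $m/N$, plus a logarithmic term divided by $m$.

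Under per-input sampling, two copies of a point can receive different labels, and Theorem 3.1 does not apply. Monotonicity gives a substitute.

**Theorem 3.3 (Per-input sampling).** *There is an absolute constant $C_0$ with the following property. For $m\ge2$ and every $P$, $s$ and $K$, both parts of Theorem 3.2 hold under per-input sampling, with*
$$\alpha_+=(\sqrt\alpha+\rho)^2+C_0\,\frac{m\ln m}{N}.$$

Theorem 3.1 also has consequences beyond D3M.

**Corollary 3.4.**

*(a) Fix $\mathcal H_p$ and pool the deployment batch with the held-out set. Let $\hat\pi$ be the probability that $m$ draws with replacement from the pool give a value of $Z$ at least as large as the observed one. If the $N+m$ points are exchangeable, then $\Pr[\hat\pi\le\alpha]\le\alpha\,(1+(m-1)/N)$.*

*(b) Let $F_N$ be the distribution function of $N$ real numbers, and $F_m$ that of $m<N$ of them drawn without replacement. For all $x>0$,*
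$$\Pr\Big[\sup_u|F_m(u)-F_N(u)|>x\Big]\le 2\,\frac{N-1}{N-m}\,e^{-2mx^2}.$$

### 3.3 Failure scenarios

**Proposition 3.5.**

*(a) For the single pair $(\{1\},1)$, the ratio of the two probabilities in Theorem 3.1 is $1-\frac{m-1}{2N}+O(m^2/N^2)$.*

*(b) Let $\mathcal H_p=\{h\}$ with $P(h\neq f)=1/2$. Take $N=Bm$ with $B$ fixed, and $T=\infty$. As $m\to\infty$, the FPR converges in law to $\bar\Phi(z_\alpha+\zeta/\sqrt B)$. Here $\zeta$ is standard normal, $\bar\Phi$ is its tail function, and $\bar\Phi(z_\alpha)=\alpha$.*

*(c) Let $P$ be uniform on $[0,1]$, and let $\mathcal H_p$ consist of all classifiers that differ from $f$ on at most $\lfloor m/2\rfloor$ points. A fresh batch has $Z=\lfloor m/2\rfloor$ almost surely. If $m\to\infty$ and $N=o(m^2)$, a resampled batch has $Z>\lfloor m/2\rfloor$ with probability tending to one.*

By (a), the loss in Theorem 3.1 is optimal within a factor of two to first order. By (b), the condition $N/m\to\infty$ is necessary, and the FPR can exceed $\alpha$ by order $\sqrt{m/N}$ with constant probability. By (c), there is no reverse inequality.

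One might expect the guarantee to follow from convexity of the maximum, as Hoeffding's theorem does. The next result rules this out. Replace the indicators by a class $\Sigma$ of scores with values in $[0,1]$. Calibrate $Y=\max_{\sigma\in\Sigma}\sum_i\sigma(x_i)$ in the same way, now allowing real thresholds.

**Theorem 3.6 (Soft scores).** *Fix $\alpha\in(0,0.9]$, and take $N=\lfloor m^{3/2}\rfloor$ and $T=\infty$. There are distributions $P$ and finite classes $\Sigma$, depending on $m$, for which the FPR exceeds $1.03\,\alpha$ with probability tending to one as $m\to\infty$.*

## 4 Related Work

**Disagreement-based monitoring.** Maximizing disagreement on unlabeled data is used for selective prediction [4], for detecting harmful shifts [1, 2], and for bounding target error [3]. The statistic and the calibration procedure studied here are those of [1].

**Resampling small batches.** Politis and Romano [5] showed that resampling *without* replacement works very generally when $m/N\to0$. Lemma A.2 uses their U-statistic argument. The extension to sampling with replacement assumes either $m^2/N\to0$ or that the statistic is insensitive to ties [6, 7]. Maximum disagreement can be very sensitive to ties, by Proposition 3.5(c). Su [12] gives a recent example of a statistic whose bootstrap must be corrected for repeated points.

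**Bootstrapping suprema.** Consistency is known for Donsker classes [8] and for classes of slowly growing complexity [9]. Deng [10] weakens the complexity requirement for maxima of sums by inflating the quantile. Maillard and Saumard [11] prove concentration inequalities for bootstrap suprema without entropy conditions. These works allow real-valued functions. Theorem 3.6 shows that our conclusion is unavailable in that generality.

**Comparing sampling schemes.** Hoeffding [13] proved that sums drawn without replacement are dominated in convex order by sums drawn with replacement. See [14] for weighted sampling and [15] for suprema of empirical processes. Convex order transfers moment and Chernoff bounds, whereas calibration requires comparing actual tail probabilities at one threshold. Greene and Wellner [19] conjecture a sharper form of Corollary 3.4(b), which we do not prove.

**Stable compression.** The "core" in our proof is a stable compression map in the sense of Bousquet et al. [16] and Campi and Garatti [17]. Our sum over smaller sample sizes parallels the sum that defines the bound of [17]. We apply stability to the union of all maximizers and identify that sum with the probability of crossing a threshold. This is what produces a multiplicative bound with no logarithmic loss.

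## 5 Conclusion and Limitations

Three limitations remain. First, the optimal first-order loss in Theorem 3.1 lies between $(m-1)/(2N)$ and $(m-1)/N$, and we have not determined it. Second, we do not know whether Theorem 3.3 needs its logarithm. Neither theorem covers monitors that combine weights shared across a batch with label noise redrawn for each copy of a point. Third, our results concern calibration. They do not say which distribution shifts the ideal monitor detects or ignores.

Within this scope, the answer to our question is uniform over classes. The held-out set must be a large multiple of the batch size, and the multiple does not depend on the model being monitored.

# Appendix

## A Theoretical Setup and Analysis

### A.1 Preliminary quantities

Let $p^*(t)$ be the probability that a resampled batch has $Z>t$, averaged over the held-out set.

Let $R$ be the number of draws in a resampled batch whose index appeared earlier in the batch. Given the past, draw $i$ is such a repeat with probability at most $(i-1)/N$, and these bounds sum to $\mu$. A union bound over sets of $j$ draws gives, for $j\ge1$,
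$$\Pr[R\ge j]\le \mu^j/j!\le(e\mu/j)^j. \tag{1}$$

Fix a quota system. Call a set $S\subseteq[N]$ **quiet** if it does not trigger. For quiet $S$, call a pair $(A,b)$ **tight** if $|S\cap A|=b-1$. Let $G(S)$ be the union of the sets $A$ in tight pairs, and call $c(S)=S\cap G(S)$ the **core** of $S$. We use two facts.

**(F1)** Appending an entry $y$ to a quiet set $S$ triggers if and only if $y\in G(S)$. This holds whether or not $y\in S$.

**(F2)** If $S$ is quiet and $c(S)\subseteq S'\subseteq S$, then $S'$ is quiet, $G(S')=G(S)$, and $c(S')=c(S)$.

Fact (F1) holds because one entry raises each count by at most one. For (F2), a pair that is tight for $S$ has $S\cap A\subseteq c(S)$, so it is tight for $S'$. Every other pair has $|S'\cap A|\le|S\cap A|\le b-2$.

### A.2 Proofs

**Lemma A.1 (One draw).** *Let $(I_1,\dots,I_N)$ be a uniform permutation of $[N]$, and put $S_j=\{I_1,\dots,I_j\}$. Let $J$ be uniform on $[N]$ and independent of the permutation. For every quota system and $1\le n<N$,*
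$$\Pr[(S_n,J)\text{ triggers}]\ge\Big(1-\frac1{N-n}\Big)\Pr[S_{n+1}\text{ triggers}].$$

*Proof.* If the empty set triggers, both probabilities equal one. Assume that it is quiet.

Let $C$ range over the cores of quiet sets. Write $k=|C|$ and $g=|G(C)|$, so that $k\le g\le N$. Let $\mathcal S_j$ be the family of quiet $j$-sets with core $C$, and put $\pi_j=|\mathcal S_j|/\binom Nj$. All these quantities depend on $C$. By (F2), every $S\in\mathcal S_j$ has $G(S)=G(C)$ and $S\cap G(C)=C$.

Split the event that $S_{n+1}$ triggers according to the last quiet set $S_j$ and its core. By (F1),
$$\Pr[S_{n+1}\text{ triggers}]=\sum_C\sum_{j=k}^{n}\pi_j\,\frac{g-k}{N-j}. \tag{2}$$
Again by (F1),
$$\Pr[S_{n+1}\text{ triggers}]-\Pr[(S_n,J)\text{ triggers}]=\sum_C\pi_n\Big(\frac{g-k}{N-n}-\frac gN\Big)=\frac1{N-n}\sum_C\pi_n\Big(\frac{ng}N-k\Big). \tag{3}$$
Comparing (2) and (3), it suffices to prove, for each $C$, that
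$$\pi_n\Big(\frac{ng}N-k\Big)\le\sum_{j=k}^n\pi_j\,\frac{g-k}{N-j}. \tag{4}$$

For $k<j\le n$, count the pairs $(S,y)$ with $S\in\mathcal S_j$ and $y\in S\setminus C$. By (F2), $S\setminus\{y\}\in\mathcal S_{j-1}$. Given this smaller set, $y$ lies outside it and outside $G(C)$, which leaves $N-g-(j-1-k)$ choices. Hence
$$(j-k)\,|\mathcal S_j|\le(N-j+1-g+k)\,|\mathcal S_{j-1}|.$$
Since $\binom Nj=\binom N{j-1}(N-j+1)/j$, this reads
$$(j-k)(N-j+1)\,\pi_j\le j\,(N-j+1-g+k)\,\pi_{j-1}.$$
The coefficient on the left is positive. Subtracting the coefficient on the right from it gives $jg-k(N+1)$. Therefore
$$\pi_j\le\pi_{j-1}\quad\text{whenever } k<j\le n\text{ and } jg\ge k(N+1). \tag{5}$$

Inequality (4) is trivial if $ng\le kN$. Otherwise $g>0$, and $j_0=\lceil kN/g\rceil$ satisfies $k\le j_0\le n$. For $j>j_0$ we have $jg\ge kN+g\ge k(N+1)$. So (5) gives $\pi_j\ge\pi_n$ for all $j_0\le j\le n$. For the same $j$, the inequality $jg\ge kN$ gives $(g-k)/(N-j)\ge g/N$. There are $n-j_0+1\ge n-kN/g$ such indices. The right side of (4) is thus at least
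$$\pi_n\,\frac gN\Big(n-\frac{kN}g\Big)=\pi_n\Big(\frac{ng}N-k\Big).\qquad\square$$

**Proof of Theorem 3.1.** Take the two samples to be independent. Let $a_n$ be the probability that $(I_1,\dots,I_n,J_{n+1},\dots,J_m)$ triggers. Then $a_1$ is the probability with replacement and $a_m$ is the probability without replacement.

Fix $1\le n<m$ and condition on $J_{n+2},\dots,J_m$. These entries only lower each quota $b$ by the number of them that lie in $A$. Apply Lemma A.1 to the resulting system and average, to get $a_n\ge\frac{N-n-1}{N-n}\,a_{n+1}$. The product of these factors over $n=1,\dots,m-1$ is $(N-m)/(N-1)$. $\square$

**Lemma A.2 (Concentration).** *Consider any event determined by a resampled batch and independent auxiliary randomness. Let $u$ be its probability averaged over $V$, and let $\hat u$ be its frequency over the $T$ rounds. Each of the inequalities $\sqrt{\hat u}\ge\sqrt u-\rho$ and $\sqrt{\hat u}\le\sqrt u+\rho$ holds with probability at least $1-\beta$.*

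*Proof.* A sample with replacement can be generated in two independent steps. First draw its pattern of equal indices. Then draw $m$ distinct indices and assign them, in order, to the blocks of the pattern, discarding any left over. Hence the probability $U$ of the event given $V$ is a U-statistic of order $m$, with mean $u$ and a kernel in $[0,1]$.

As in [13, §5], $U$ is an average, over permutations of $V$, of means of $B$ independent kernel values. By convexity, its moment generating function is at most that of $\mathrm{Bin}(B,u)/B$. The Chernoff bound and the inequality $\mathrm{kl}(a,u)\ge(\sqrt a-\sqrt u)^2$ for Bernoulli relative entropy give
$$\Pr[\sqrt U<\sqrt u-x]\le e^{-Bx^2},\qquad \Pr[\sqrt U>\sqrt u+x]\le e^{-Bx^2}.$$
Given $V$, the variable $T\hat u$ is $\mathrm{Bin}(T,U)$, so the same bounds compare $\hat u$ with $U$, with $T$ in place of $B$. Allow failure probability $\beta/2$ at each step. $\square$

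**Proof of Theorem 3.2.** Condition on $V$, and on the class if it is random. The event $Z>t$ is the triggering event for the pairs $(\{i:h(X_i)\ne f(X_i)\},\,t+1)$, $h\in\mathcal H_p$. A sample drawn without replacement from $V$ has unconditional law $P^m$. Averaging Theorem 3.1 therefore gives
$$p^*(t)\ge\frac{N-m}{N-1}\,p(t). \tag{6}$$

(a) If $q(\alpha_+)=0$, there is nothing to prove. Otherwise $t=q(\alpha_+)-1$ has $p(t)>\alpha_+$, and (6) gives $p^*(t)>(\sqrt\alpha+\rho)^2$. By Lemma A.2, $\hat p(t)>\alpha$ with probability at least $1-\beta$. On that event $\hat q\ge q(\alpha_+)$.

(b) Replace each of the $R$ repeats in a resampled batch by a fresh draw from $P$. The new batch has law $P^m$, and $Z$ changes by at most $R$. For $t=q(\alpha_-)+r$, inequality (1) gives
$$p^*(t)\le\alpha_-+\Pr[R>r]\le(\sqrt\alpha-\rho)^2.$$
By Lemma A.2, $\hat p(t)\le\alpha$ with probability at least $1-\beta$. $\square$

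**Proof of Theorem 3.3.** The proof of part (b) is unchanged, keeping the sampled labels at the positions that are not replaced. For part (a), it suffices to replace (6) by
$$|p^*(t)-p(t)|\le C_0\,m\ell/N,\qquad \ell=\ln m. \tag{7}$$
We may assume $N\ge16m$, since otherwise (7) is trivial for large $C_0$. Below, $\lesssim$ hides absolute constants.

*Reduction.* The law of $Z$ depends on the batch only through the values $s(x_i)$. Represent $s(X)$ in law as a nondecreasing function of a uniform variable on $[0,1]$. The conditional probability of $Z>t$ becomes a symmetric, coordinatewise nondecreasing function $\Psi:[0,1]^m\to[0,1]$. We prove the bound for every such function. Since $\Psi=\int_0^1\mathbf 1\{\Psi>\lambda\}\,d\lambda$, we may assume that $\Psi$ is an indicator.

Let $a_i$ be the mean of $\Psi$ when its first $i$ arguments are resampled from $N$ independent uniforms and the others are fresh uniforms. We must bound $|a_m-a_1|$.

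*One step.* Fix $1\le i<m$. Condition on the indices of the first $i$ draws, and suppose that $D$ of them are distinct. Let $W$ list all arguments except the $(i+1)$-th. The set $\Gamma=\{y:\Psi(W,y)=1\}$ is an interval with endpoints $\theta=\theta(W)$ and $1$, where $\theta=1$ if it is empty. Let $n(\Gamma)$ count how many of the $D$ selected held-out values lie in $\Gamma$.

A further resampled draw equals each selected value with probability $1/N$, and is otherwise a fresh uniform. The conditional contribution to $a_{i+1}-a_i$ is therefore
$$\Delta=\frac1N\,\mathbb E\big[n(\Gamma)-D(1-\theta)\big].$$
With probability at least $1-1/m$, all intervals $\Gamma_y$ with endpoints $y$ and $1$ satisfy
$$|n(\Gamma_y)-D(1-y)|\lesssim\sqrt{m\ell\,y(1-y)}+\ell .$$
This follows from Bernstein's inequality at $y\in\{0,1/m,\dots,1\}$, a union bound, and monotonicity between grid points, using $D\le m$. The deviation never exceeds $m$. Hence
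$$N|\Delta|\lesssim\sqrt{m\ell}\;\mathbb E\sqrt{\theta(1-\theta)}+\ell. \tag{8}$$

*Few repeats.* Suppose the first $i$ draws contain at most $m/4$ repeats, and fill position $i+1$ with a fresh uniform. Then at least $m/2$ arguments occur only once. By symmetry, the conditional mean of $\Psi$ given any one of them is the same function $\psi(y)=\mathbb E\Psi(W,y)$. These conditional means are orthogonal after centering. Bessel's inequality gives $(m/2)\operatorname{Var}\psi\le\operatorname{Var}\Psi\le1/4$.

Put $\omega(y)=\sqrt{y(1-y)+1/m}-\sqrt{1/m}$. Then $\omega(0)=\omega(1)=0$, and
$$\int_0^1\omega'(y)^2\,dy\le\int_0^1\frac{dy}{4\,(y(1-y)+1/m)}\lesssim\ell.$$
For almost every $y$ we have $\psi(y)=\Pr[\theta<y]$. Writing $\bar\psi=\int_0^1\psi$, Fubini's theorem and Cauchy–Schwarz give
$$\mathbb E\,\omega(\theta)=-\int_0^1\omega'(y)\,(\psi(y)-\bar\psi)\,dy\lesssim\sqrt{\ell/m}.$$
Since $\sqrt{\theta(1-\theta)}\le\omega(\theta)+m^{-1/2}$, inequality (8) yields $|\Delta|\lesssim\ell/N$.

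*Many repeats.* By (1) and $N\ge16m$, more than $m/4$ repeats occur with probability at most $2^{-m/4}$. Since $|\Delta|\le m/N$ always, these cases contribute $O(1/N)$.

Thus $|a_{i+1}-a_i|\lesssim\ell/N$, and summing over $i$ proves (7). $\square$

**Proof of Corollary 3.4.** (a) Let $\pi_0$ be the corresponding probability for draws without replacement. It is a permutation p-value, so $\Pr[\pi_0\le a]\le a$ for all $a\ge0$. Theorem 3.1, applied to the $N+m$ pooled points, gives $\hat\pi\ge\frac N{N+m-1}\,\pi_0$.

(b) The event is a triggering event for the sublevel sets of the population and their complements. With replacement, its probability is at most $2e^{-2mx^2}$ by Massart's inequality [18]. Apply Theorem 3.1. $\square$

**Proof of Proposition 3.5.** (a) The two probabilities are $1-(1-1/N)^m$ and $m/N$.

(b) Let $\hat v$ be the disagreement rate of $h$ on $V$. Given $V$, the resampled count is $\mathrm{Bin}(m,\hat v)$. By the Berry–Esseen theorem, $\hat q=m\hat v+z_\alpha\sqrt m/2+o_P(\sqrt m)$. Since $2\sqrt N(\hat v-1/2)$ converges in law to $\zeta$, the variable $(2\hat q-m)/\sqrt m$ converges in law to $z_\alpha+\zeta/\sqrt B$. Apply the normal approximation to the fresh count, which is $\mathrm{Bin}(m,1/2)$.

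(c) Here $Z$ is the total multiplicity of the $\lfloor m/2\rfloor$ most frequent points in the batch, or $m$ if there are fewer distinct points. For $m\ge2$, it exceeds $\lfloor m/2\rfloor$ exactly when the batch has a repeat. A resampled batch has no repeat with probability at most $e^{-\mu}\to0$. $\square$

**Proof of Theorem 3.6.**

*Construction.* Let $w=1.085\,\alpha<1$, $M=m^3$ and $k=\lceil(2\ln2)N/m\rceil$. The domain is $[M]\cup\{\bot\}$. The law $P$ spreads mass $w^{1/m}$ uniformly over $[M]$ and puts the rest on $\bot$. Two independent batches together involve at most $2m$ independent draws from $P$. The probability that two of these coincide in $[M]$ is $O(1/m)$.

Mark each $k$-subset of $[M]$ independently with probability $1/\big(3\binom mk\big)$. Call an $m$-set $S\subseteq[M]$ *eligible* if it has at most one marked subset. For eligible $S$, let $\sigma_S$ vanish outside $S$, and for $x\in S$ put
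$$\sigma_S(x)=\begin{cases}\frac12, & \text{if } S \text{ has no marked subset},\\[2pt] \frac12+\frac1{2m}\big(\frac km-\mathbf 1\{x\in L\}\big), & \text{if } L \text{ is its marked subset}.\end{cases}$$
Let $\Sigma$ consist of these functions and the zero function. In both cases $\sum_{x\in S}\sigma_S(x)=m/2$.

*Fresh batches.* Let $E_1$ be the event that the entries of a fresh batch form an eligible $m$-set. On $E_1$ we have $Y\ge m/2$. The batch avoids $\bot$ with probability $w$. The number of marked subsets of a given $m$-set is binomial and converges to a Poisson variable of mean $1/3$. Averaging over the marks,
$$\Pr[E_1]\to\tfrac43e^{-1/3}\,w>1.036\,\alpha. \tag{9}$$

*Resampled batches.* Let $E_2$ be the event that a resampled batch avoids $\bot$ and that no marked subset of its support contains a repeated point. We claim that $Y\ge m/2$ implies $E_2$.

Suppose that $\sum_i\sigma_S(x_i)\ge m/2$. Since $(m-1)(\frac12+\frac1{2m})<m/2$, every entry lies in $S$. Any marked subset $L$ of the support is then the unique marked subset of $S$. If $L$ contained a repeated point, the number $n_L$ of entries in $L$ would exceed $k$. The sum would equal $m/2+(k-n_L)/(2m)<m/2$, a contradiction. This proves the claim.

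Let $D$ be the number of distinct indices in the batch, and $D_1$ the number drawn exactly once. The number of colliding pairs of draws has mean $\mu\to\infty$. Its variance is at most $\mu$, because the collision events are pairwise independent. The expected number of colliding triples is $O(m^3/N^2)=O(1)$. Hence $m-D\sim\mu$ and $m-D_1\sim2\mu$ in probability. Since $k\mu/m\to\ln2$ and $k,\mu=O(\sqrt m)$,
$$\binom Dk\Big/\binom mk=\prod_{j=0}^{k-1}\Big(1-\frac{m-D}{m-j}\Big)\to\frac12,\qquad \binom{D_1}k\Big/\binom mk\to\frac14$$
in probability. The batch avoids $\bot$ with conditional probability $w^{D/m}\to w$. When it does, and distinct indices hold distinct values, exactly $\binom Dk-\binom{D_1}k$ of the $k$-subsets of its support contain a repeated point. Averaging over the marks,
$$\Pr[E_2]\to e^{-1/12}\,w<0.999\,\alpha. \tag{10}$$

*Fixing the marks.* Each of $E_1$ and $E_2$ depends only on the marks inside the support of its batch. Two independent batches, using independent held-out sets in the case of $E_2$, are disjoint in $[M]$ with probability $1-O(1/m)$. Hence the variances of $\Pr[E_1\mid\text{marks}]$ and $\Pr[E_2\mid\text{marks}]$ tend to zero. We can therefore fix the marks, for each $m$, so that both (9) and (10) hold.

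Since $B\to\infty$, Lemma A.2 and (10) show that, with probability tending to one, the resampling probability of $Y\ge m/2$ is less than $\alpha$. As $Y$ takes finitely many values, the calibrated threshold is then strictly below $m/2$. Every fresh batch in $E_1$ raises an alarm, and (9) completes the proof. $\square$
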